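\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\wh}{\widehat}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\title{\bfseries Frequency Domain Resampling without Covariance Decay Rates:
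Variograms of Filtered Fields and Isotropy Tests for Latent Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid frequency domain bootstrap for gridded data handles non-Gaussianity by adding a subsampling correction to a Gaussian variance, and its theory requires summable covariances. We give a multiplicative version, in which the subsampling variance is scaled by a growth factor estimated from the sample covariances at all lags. It involves no memory parameter, and its block size is chosen from the data. We prove two results. The first concerns any square-summable filter of a white noise with summable cumulants of all orders, plus any independent stationary Gaussian field. For a nondegenerate variogram statistic, in any dimension and for any spectral measure, the bootstrap is consistent if and only if the statistic is asymptotically normal. With known mean, the same holds for other finite combinations of covariances when the spectrum has a square-integrable density near the zeros of the weight function. The second result concerns planar data with four moments that arise, through an unknown and possibly noisy link with a nonconstant monotone mean, from an isotropic Gaussian field. The latent correlation must be the sum of a band-limited part and a square-summable part, but it may oscillate and may tend to zero arbitrarily slowly. The bootstrap test of isotropy based on two orthogonal lags then has asymptotically exact level. In this class, ordinary subsampling can reject a true null with probability tending to one, and an additive correction fails even when the Gaussian variance is known.
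\end{abstract}

\section{Introduction}

Covariances, variograms and the contrasts used to test isotropy are spectral means. The variance of their estimators has a Gaussian part, determined by the spectrum, and a part determined by fourth-order cumulants. The spatial bootstrap of \citet{ng} reproduces the first. \citet{bera} estimate the second from small blocks and add it on, which gives their hybrid frequency domain bootstrap (HFDB). Their aim is a method for non-Gaussian fields that needs little more than the existence of a limit law. Their theorems assume, among other things, summable covariances and a uniformly consistent estimator of the spectral density.

Normal limits persist far outside that setting. Spatial correlations often decay slowly \citep{whittle}, and quadratic functionals of isotropic fields can be asymptotically normal even when there is no spectral density \citep{maini}. The variance of the normalized statistic may then grow with the sampling region, at an unknown rate that need not be a power. Two difficulties follow. The Gaussian part depends on lags as long as the region, which small blocks and smoothed periodograms do not see. Moreover, for a nonlinear field the fourth-cumulant part can grow as fast as the Gaussian part. In Section~\ref{sec:fail} we give an isotropic lognormal field for which a nominal 5\% isotropy test based on the subsampling variance has limiting size one. With the exact Gaussian variance and an exact additive block correction, its limiting size is still 36\%.

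We address both difficulties by changing the roles in the hybrid. Subsampling estimates the whole variance at the block scale. Second-order statistics are used to estimate the factor by which this variance grows between the block and the full region. Sample covariances at long lags are too noisy to be substituted into Bartlett's formula. However, the bias caused by their noise is, to leading order, a known linear transform of the quantity sought, and a fixed weight function inverts it. We prove the following for the resulting procedure.
\begin{itemize}
\item For filtered fields (Assumption~\ref{a:filter}) and nondegenerate variogram statistics, the bootstrap is consistent exactly when the central limit theorem holds. There is no restriction on the spectral measure. Other trigonometric polynomial weights need a condition near their zeros (Theorem~\ref{t:boot}).
\item For isotropic latent Gaussian fields (Assumptions~\ref{a:latent}--\ref{a:iso}), the isotropy contrast is always asymptotically normal and the bootstrap test has asymptotically exact level (Theorem~\ref{t:iso}). No rate of decay is assumed. The class contains lognormal fields, thresholded binary fields and the count models of \citet{diggle}.
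\end{itemize}

The hybrid idea comes from time series, where it is due to \citet{meyer} and was linked to subsampling by \citet{yu}; see \citet{rademacher} for a recent extension. These papers concern short memory. Under long memory, \citet{kim} bootstrap Whittle estimators of linear series, and \citet{mcelroy} subsample their autocovariances. Rescaling subsamples by an estimated rate goes back to \citet{hall} and \citet{bertail}, who extrapolate from small blocks by means of regular variation. The general results of \citet{bai} and \citet{betken} presuppose a normalization under which the statistic converges. Our growth factor supplies such a normalization without regular variation. It is a relative of the integrated squared periodogram \citep{deo}. Central limit theorems for quadratic forms are classical \citep{dejong,avram,giraitis}, and \citet{benhariz} give recent rates for Gaussian series. For transformed Gaussian fields we use the Hermite expansion method of \citet{breuer} and \citet{arcones}. That isotropy can force normality under long memory was shown by \citet{maini}, for functionals of a single site and under a spectral moment condition at the origin. The variogram test of isotropy was justified under mixing conditions by \citet{guan}; recent tests address outliers \citep{gierse} and general state spaces \citep{baumhakel}. We know of no published calibration of this test for non-Gaussian fields whose correlations decay at an arbitrary rate.

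Section~\ref{sec:stat} describes the statistics. Section~\ref{sec:sub} constructs the variance estimator, and Section~\ref{sec:boot} the bootstrap. Section~\ref{sec:iso} treats isotropy tests, and Section~\ref{sec:end} records the limits of the results. The Appendix derives the theorems from seven lemmas, which are proved in the Supplementary Material.

\section{Spectral Mean Statistics and Their Variances}\label{sec:stat}

\subsection{Spatial process and sampling design}

Let $\{Z(s):s\in\Z^d\}$ be a real, strictly stationary field with $\E Z(0)^4<\infty$ and spectral measure $F$, so that $\Cov(Z(k),Z(0))=\int e^{\iota k\cdot\omega}F(d\omega)$, where $\iota=\sqrt{-1}$. A \emph{box} is a product of $d$ integer intervals whose side ratios are bounded by a fixed constant. The sampling region is a box $D$ with sides $n_1,\dots,n_d$ and $n=|D|\to\infty$. The law of $Z$ does not change with $n$. We write $k/\bn=(k_1/n_1,\dots,k_d/n_d)$, and
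\[
\tau_A(k)=\frac{|A\cap(A+k)|}{|A|},\qquad \tau(x)=\prod_{a=1}^d(1-|x_a|)_+,
\]
so that $\tau_D(k)=\tau(k/\bn)$. Integrals $d\omega$ are taken with respect to the uniform probability measure on $[-\pi,\pi]^d$.

\subsection{Spectral mean parameters}

Let $p_1,p_2$ be nonzero real filters with finite support, and put
\[
X_i(s)=\sum_u p_i(u)Z(s+u),\qquad \wh p_i(\omega)=\sum_u p_i(u)e^{\iota u\cdot\omega}.
\]
We require that $\psi=\wh p_1\overline{\wh p_2}$ be real, and hence even. We also require $\E X_i(s)=0$, which holds if $Z$ has mean zero or if both filters sum to zero. The parameter is
\[
M(\psi)=\int\psi\,dF=\E Y(0),\qquad Y(s)=X_1(s)X_2(s).
\]
We assume that $X_1,X_2$ are observed on $D$, which only trims a border of fixed width from the data.

\medskip\noindent\textit{1. Variogram.} Take $X_1(s)=X_2(s)=Z(s+h)-Z(s)$.

\medskip\noindent\textit{2. Linear combinations of covariances.} For a field with mean zero and any even real trigonometric polynomial $\psi$, take $\wh p_1=\psi$ and $\wh p_2=1$.

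\medskip\noindent\textit{3. Isotropy contrast.} Let $d=2$, let $h\ne0$, and let $h'$ be $h$ rotated by a quarter turn. Take
\begin{equation}\label{e:contrast}
X_1(s)=Z(s)-Z(s+h+h'),\qquad X_2(s)=Z(s+h)-Z(s+h').
\end{equation}
Then $\psi(\omega)=2\cos(h\cdot\omega)-2\cos(h'\cdot\omega)$. For $h=(1,0)$ this is the weight used by \citet{bera}. Examples 1 and 3 allow an unknown mean.

\subsection{Statistics and sampling variances}

The estimator is $\wh M_n=n^{-1}\sum_{s\in D}Y(s)$, the integrated cross-periodogram of $X_1$ and $X_2$. It is unbiased, so the edge bias described by \citet{guyon} does not arise. For a box $A$ put
\[
H(A)=|A|^{-1/2}\sum_{s\in A}\{Y(s)-M(\psi)\},\qquad \sigma_A^2=\Var\,H(A),
\]
and write $H_n=H(D)$ and $\sigma_n=\sigma_D$. The functions $\gamma_{ij}(k)=\E X_i(k)X_j(0)$ are even, and $\gamma_{12}=\gamma_{21}$. The Gaussian part of $\sigma_A^2$ is
\[
v_A=\sum_k\tau_A(k)\,r(k),\qquad r(k)=\gamma_{11}(k)\gamma_{22}(k)+\gamma_{12}(k)^2 .
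\]
Its natural scale is
\[
U_A^2=\sum_{k\in A-A}e(k),\qquad e(k)=\sum_{i,j}\gamma_{ij}(k)^2 .
\]
We exclude the trivial case $e(0)=0$. As $A$ grows, $U_A$ tends to a limit $U_\infty\in(0,\infty]$.

Let $\Gamma_A$ be the covariance matrix of $\{X_i(s):s\in A,\ i=1,2\}$. In terms of the operator and Hilbert--Schmidt norms, the Lindeberg-type condition for quadratic forms is
\begin{equation}\label{e:L}
\|\Gamma_D\|_\op/\|\Gamma_D\|_\HS\longrightarrow0 .
\end{equation}
It always holds if $U_\infty<\infty$, but it does not require this.

\section{Spatial Subsampling with an Estimated Growth Factor}\label{sec:sub}

\subsection{Variance estimators}

For $k\in D-D$ define
\[
\tg_{ij}(k)=\frac1{n\tau_D(k)}\sum_{s,\,s+k\in D}X_i(s+k)X_j(s),\qquad
\wh r(k)=\tg_{11}(k)\tg_{22}(k)+\tg_{12}(k)^2 .
\]
Let $B$ be a cube with side $m$ and volume $b=m^d$. The subsampling variance $\wh\sigma^2_\sub$ is the empirical variance of $b^{-1/2}\sum_{s\in B'}Y(s)$ over all translates $B'\subset D$ of $B$. The Gaussian part at the block scale is estimated by substitution:
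\[
\wh v_B=\sum_k\tau_B(k)\,\wh r(k).
\]

At the scale of $D$, substitution fails, because $\wh r(k)$ has a bias of order $U_D^2/n$ at about $n$ lags. This bias is governed by the kernel
\[
\sk(x,y)=\prod_{a=1}^d\frac{(1-|x_a|-|y_a|)_+}{(1-|x_a|)(1-|y_a|)}\in[0,1],\qquad x,y\in(-1,1)^d .
\]
By Lemma~\ref{l:weight}, there is a unique continuous function $\lambda$ on $[-1,1]^d$, even in each coordinate, such that
\begin{equation}\label{e:weight}
\lambda(x)+\int_{[-1,1]^d}\sk(x,y)\lambda(y)\,dy=1 .
\end{equation}
It depends only on $d$. We set
\[
\wh v_D=\sum_{k\in D-D}\lambda(k/\bn)\,\tau_D(k)\,\wh r(k),
\]
and estimate $\sigma_n^2$ by
\begin{equation}\label{e:sigmahat}
\wh\sigma_n^2=\wh\sigma^2_\sub\,\min\Big\{\frac{\wh v_D}{\wh v_B},\ \frac nb\Big\}.
\end{equation}
The second factor is the growth factor. It is replaced by $1$ unless $\wh v_D$ and $\wh v_B$ are both positive.

Stronger dependence leaves fewer effectively independent blocks. We therefore let $m$ be the largest power of two for which
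\begin{equation}\label{e:block}
m^d\le \frac{n^{1/2}}{\wh U},\qquad
\wh U^2=\frac{\sum_i\sum_k\tau_D(k)^2\,\tg_{ii}(k)^2}{\sum_i\tg_{ii}(0)^2}\in[1,n],
\end{equation}
with $0/0=1$. For short-memory planar data this gives the usual order $m\asymp n^{1/4}$.

\subsection{Consistency for filtered fields}

\begin{assumption}\label{a:filter}
$Z(s)=\mu+Z_0(s)+\sum_u a(s-u)\varepsilon(u)$ with $\sum_u a(u)^2<\infty$. Here $Z_0$ is a centered stationary Gaussian field. The field $\varepsilon$ is independent of $Z_0$, strictly stationary, centered and uncorrelated with unit variance, and
\[
\sum_{t_2,\dots,t_q}|\cum(\varepsilon(0),\varepsilon(t_2),\dots,\varepsilon(t_q))|<\infty\qquad\text{for every }q\ge3 .
\]
\end{assumption}

\begin{assumption}\label{a:nondeg}
$\liminf\sigma_A^2/U_A^2>0$ as the box $A$ grows.
\end{assumption}

Every spectral measure is possible under Assumption~\ref{a:filter}, and every spectral density is possible with $Z_0=0$. The noise $\varepsilon$ need not be independent. By the Wiener--L\'evy theorem, the class contains every stationary field with a positive spectral density and summable cumulants of all orders, and every square-summable filter of such a field. Assumption~\ref{a:nondeg} rules out cancellation. For variograms it reduces to $\liminf\sigma_n>0$, as Theorem~\ref{t:boot}(b) shows.

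\begin{thm}\label{t:var}
Under Assumptions~\ref{a:filter}--\ref{a:nondeg} and condition \eqref{e:L},
\[
H_n/\sigma_n\toD\mathcal N(0,1)\qquad\text{and}\qquad\wh\sigma_n^2/\sigma_n^2\toP1 .
\]
\end{thm}

\section{A Multiplicative Hybrid Bootstrap}\label{sec:boot}

Let $\wh c(\omega)=\sum_k\tau_B(k)\tg_{12}(k)\cos(k\cdot\omega)$, replaced by $1$ if it vanishes identically. To the $n$ Fourier frequencies $\omega_j$ of $D$, attach standard exponential variables $E_j^*$ that are independent apart from the constraint $E_j^*=E_{-j}^*$. Put
\[
Q_n^*=\sum_j\wh c(\omega_j)(E_j^*-1),\qquad H_n^*=\wh\sigma_n\frac{Q_n^*}{(\Var_*Q_n^*)^{1/2}} .
\]
This is the HFDB with a Bartlett estimate in place of $\psi\wh f_n$ and with the scale \eqref{e:sigmahat}. We call the bootstrap \emph{consistent} if
\[
\sup_{x\in\R}|P_*(H_n^*\le x)-P(H_n\le x)|\toP0 .
\]

\begin{thm}\label{t:boot}
Suppose Assumption~\ref{a:filter} holds.

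\noindent(a) Under Assumption~\ref{a:nondeg} and \eqref{e:L}, the bootstrap is consistent.

\noindent(b) Let $\wh p_1=\chi\,\wh p_2$ for a real trigonometric polynomial $\chi$. Suppose that $|\wh p_2|^2F$ has a square-integrable density on a neighborhood of the zeros of $\chi$, and that $\liminf\sigma_n>0$. Then Assumption~\ref{a:nondeg} holds, and the following are equivalent:
\begin{center}
(i) $H_n/\sigma_n\toD\mathcal N(0,1)$;\qquad(ii) condition \eqref{e:L};\qquad(iii) the bootstrap is consistent.
\end{center}
For variograms $\chi\equiv1$, so there is no condition on $F$.
\end{thm}

\begin{remark}
The law of $Q_n^*/(\Var_*Q_n^*)^{1/2}$ is always asymptotically normal. As for the HFDB, first-order validity is therefore a statement about the scale. We claim no higher-order accuracy.
\end{remark}

\subsection{Implementation}

All the $\tg_{ij}(k)$ are obtained from zero-padded fast Fourier transforms in $O(n\log n)$ operations. The weight $\lambda$ is computed once for each dimension. If $\mathcal K$ is the integral operator in \eqref{e:weight}, then by Lemma~\ref{l:weight} each step of $\lambda\leftarrow\lambda+\frac34(1-\lambda-\mathcal K\lambda)$ at least halves the $L^2$ error.

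\section{Calibration of Isotropy Tests}\label{sec:iso}

\subsection{Latent Gaussian fields}

Let $d=2$ and use the contrast \eqref{e:contrast}. The test rejects isotropy when $n^{1/2}\wh M_n$ lies outside the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $H_n^*$. The non-Gaussian field in the isotropy study of \citet{bera} is a transformed Gaussian field. Under long-range dependence, such fields need not satisfy Assumption~\ref{a:filter}.

\begin{assumption}\label{a:latent}
$Z(s)=\phi(G(s),\eta(s))$ and $\E Z(0)^4<\infty$. Here $G$ is a centered stationary Gaussian field with unit variance and correlation $\varrho$, and the $\eta(s)$ are i.i.d.\ and independent of $G$. The coefficients $c_q$ of $\bar\phi(x)=\E\phi(x,\eta(0))$ in the orthonormal Hermite basis satisfy
\[
c_1\ne0,\qquad \beta\equiv\sum_{q\ge1}q\,c_q^2\,\varrho(h)^{q-1}\ne0 .
\]
\end{assumption}

\begin{assumption}\label{a:iso}
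$\varrho(k)=\int_{\R^2}e^{\iota k\cdot\xi}\,\nu(d\xi)+\varrho^\circ(k)$. Here $\nu$ is a finite rotation-invariant measure with bounded support and $\nu(\{0\})=0$, and $\varrho^\circ$ is a square-summable covariance on $\Z^2$ that is invariant under quarter turns.
\end{assumption}

If $\varrho(h)\ge0$, then $c_1\neq0$ implies $\beta>0$. Both conditions hold for every nonconstant monotone $\bar\phi$, since then $\beta=\iint\varphi(x,y)\,d\bar\phi(x)\,d\bar\phi(y)>0$, where $\varphi$ is the density of $(G(0),G(h))$.

Assumption~\ref{a:iso} allows any rotation-invariant spectrum without an atom at the origin on a disc of any radius. It asks only that the remaining high frequencies contribute a square-summable covariance. It covers the Mat\'ern and spherical models, nugget effects and the wave model $J_0(\kappa|k|)$. It also covers every radially nonincreasing spectral density, because the part outside the unit disc has a bounded periodization. In particular it includes the Cauchy models $(1+|k|^2)^{-\theta}$ for all $\theta>0$, and scale mixtures of Gaussian correlations that tend to zero arbitrarily slowly.

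\begin{thm}\label{t:iso}
(a) Under Assumptions~\ref{a:latent}--\ref{a:iso}, $M(\psi)=0$,
\[
H_n/\sigma_n\toD\mathcal N(0,1),\qquad \wh\sigma_n^2/\sigma_n^2\toP1,
\]
and the bootstrap is consistent. The rejection probability of the test tends to $\alpha$.

\noindent(b) Let $Z$ be any stationary ergodic field with four moments, covariances tending to zero and $M(\psi)\ne0$. Then the rejection probability tends to one.
\end{thm}

The proof explains the multiplicative form of \eqref{e:sigmahat}. Let a superscript $G$ mark quantities computed from $G$ in place of $Z$. When $v_A^G\to\infty$, the true variance is $\beta^2v_A^G$ to first order, while its Gaussian part is $c_1^4v_A^G$. The unknown $c_1^4$ cancels in the growth factor, and subsampling supplies the unknown $\beta^2$.

\subsection{Failure of subsampling and of additive corrections}\label{sec:fail}

Let $Z=\exp(G)$ with $\varrho(k)=J_0(|k|)$, and let $h=(1,0)$. Then $c_1^2=\exp(1)$ and $\beta=\exp\{1+\varrho(h)\}$. Lemmas~\ref{l:iso} and~\ref{l:transfer} give $\sigma_A^2\sim\beta^2v_A^G\asymp|A|^{1/2}$. For any deterministic blocks with $b=o(n)$, it follows that $\E\wh\sigma_\sub^2\le\sigma_B^2=o(\sigma_n^2)$. The test that compares $n^{1/2}\wh M_n/\wh\sigma_\sub$ with normal quantiles thus has limiting size one.

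Next, $\Cov(Z(k),Z(0))=c_1^2\varrho(k)+O(|k|^{-1})$, so $v_A\sim c_1^4v_A^G$. The ideal additive hybrid variance therefore satisfies
\[
\frac{v_D+(\sigma_B^2-v_B)}{\sigma_n^2}\longrightarrow \exp\{-2J_0(1)\}.
\]
At nominal level 5\%, its limiting size is $2\Phi(-1.96\exp\{-J_0(1)\})\approx0.36$.

\section{Concluding Remarks}\label{sec:end}

For the two classes studied here, one realization determines how the variance grows from a small block to the whole region, with no model for that growth. The results have several limits. They are pointwise in the law of the field, and they concern trigonometric polynomial weights. Assumption~\ref{a:filter} requires all moments, whereas the HFDB theory requires four. For latent Gaussian fields we treat the isotropy contrast only: other spectral means generally contain a multiple of $\sum_sG(s)$, whose variance our growth factor does not track. Finally, we have not studied finite-sample accuracy.

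\section*{Appendix}

Constants $c,C$ may depend on the field and the filters, but not on the boxes. A deterministic sequence of blocks is \emph{admissible} if $m\to\infty$ and $bU_D^2/n\to0$. For an array $x=(x_{ij}(k))$, put $\|x\|_A^2=\sum_{i,j,k}\tau_A(k)x_{ij}(k)^2$. Write $\Delta_A(\omega)=\sum_{s\in A}e^{\iota s\cdot\omega}$.

\begin{lemma}\label{l:weight}
On the coordinatewise even functions in $L^2([-1,1]^d)$, the operator $\mathcal K$ is self-adjoint with spectrum in $[-1/3,1]$. Equation \eqref{e:weight} has a unique solution there, and it is continuous on $[-1,1]^d$.
\end{lemma}

\begin{lemma}\label{l:scale}
(i) $\|\Gamma_A\|_\HS^2\asymp|A|U_A^2$, and enlarging $A$ by a bounded factor changes $U_A$ and $\|\Gamma_A\|_\op$ by bounded factors.
(ii) If $U_\infty<\infty$, then $\|\Gamma_A\|_\op=o(|A|^{1/2})$.
(iii) Condition \eqref{e:L} implies $U_D^2=o(n)$.
(iv) Each of $\sum_k\tau_A\gamma_{12}^2$ and $\sum_k\tau_A\gamma_{11}\gamma_{22}$ lies in $[0,v_A]$.
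\end{lemma}

Under Assumption~\ref{a:filter}, adjoin to $\{\varepsilon(u):u\in\Z^d\}$ an orthonormal basis of the Gaussian space of $Z_0$. This gives an orthonormal family $\{\varepsilon(u):u\in\mathcal U\}$ with $X_i(s)=\sum_ux_{i,s}(u)\varepsilon(u)$. The sum $\sum_{s\in A}Y(s)$ is the quadratic form in this family with matrix
\[
\sM_A=\tfrac12\sum_{s\in A}(x_{1,s}\otimes x_{2,s}+x_{2,s}\otimes x_{1,s})=\Xi_A^\top S\,\Xi_A .
\]
Here $\Xi_A$ has rows $x_{i,s}$, $\Xi_A\Xi_A^\top=\Gamma_A$ and $\|S\|_\op=\frac12$. Thus $\|\sM_A\|\le\|\Gamma_A\|$ in both norms.

\begin{lemma}\label{l:cum}
Under Assumption~\ref{a:filter}, the following hold as $A$ grows.
(i) $\sigma_A^2-v_A$ has a finite limit.
(ii) For $q\ge3$, uniformly over translates $A_1,\dots,A_q$ of $A$, the cumulant $\cum(H(A_1),\dots,H(A_q))$ differs by $o(U_A^q)$ from its value for the Gaussian field with the same covariance.
\end{lemma}

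\begin{lemma}\label{l:est}
Suppose Assumption~\ref{a:filter} and \eqref{e:L} hold, and the blocks are admissible. Then
\[
\wh v_B-v_B=o_P(U_B^2),\qquad \wh\sigma_\sub^2-\sigma_B^2=o_P(U_B^2),\qquad \wh v_D-v_D=o_P(U_D^2).
\]
Also $\|\tg\|_A=O_P(U_A)$ for $A=B,D$, and $c\le\wh U/U_D\le C$ with probability tending to one.
\end{lemma}

In Lemmas~\ref{l:iso} and~\ref{l:transfer} and in the proof of Theorem~\ref{t:iso}(a), the symbols $e$, $U_A$, $\Gamma_A$ and admissibility refer to $G$. Put $z_1=h+h'$, $z_2=h-h'$ and $\nabla_i\varrho(k)=\varrho(k+z_i)-\varrho(k)$.

\begin{lemma}\label{l:iso}
Under Assumption~\ref{a:iso}:
(i) $v_A^G\asymp U_A^2$ for large boxes, and $v_A^G\asymp|A|^{1/2}$ if $\varrho(k)=J_0(|k|)$;
(ii) \eqref{e:L} holds;
(iii) there are $\epsilon_K\to0$ such that, for all boxes $A$ and $i=1,2$,
\[
\sum_{k\in A-A,\ \|k\|_\infty>K}|\nabla_i\varrho(k)|^4\le\epsilon_KU_A^2 .
\]
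\end{lemma}

\begin{lemma}\label{l:marks}
Let $\xi_1,\dots,\xi_q$, $q\le4$, be jointly Gaussian vectors, each standard normal of dimension at most four. Mark four of their coordinates, and let $f_i(\xi_i)\in L^2$ be odd in each marked coordinate of $\xi_i$. Suppose that covariances between coordinates of different vectors are bounded in modulus by $\delta_0$ in general, by $\delta_1$ if at least one coordinate is marked, and by $\delta_2$ if both are. There are absolute constants $\delta_*,C$ such that, if $\delta_0\le\delta_*$,
\[
\Big|\E\prod_if_i(\xi_i)\Big|\le C\,(\delta_2^2+\delta_1^2\delta_2+\delta_1^4)\prod_i\|f_i\|_2 .
\]
If some $f_i$ is orthogonal to the product of its marked coordinates, then $\delta_2^2$ may be replaced by $\delta_0\delta_2^2$.
\end{lemma}

\begin{lemma}\label{l:transfer}
Under Assumptions~\ref{a:latent}--\ref{a:iso}, $M(\psi)=0$ and $\sigma_A^2\ge\beta^2v_A^G$. Moreover:

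\noindent(i) If $U_\infty=\infty$, then $\E\{H(A)-\beta H^G(A)\}^2=o(U_A^2)$ as $A$ grows. For $A=D$ and for admissible blocks $A=B$, also $\E\|\tg-c_1^2\tg^G\|_A^2=o(U_A^2)$.

\noindent(ii) If $U_\infty<\infty$, then $\E\|\tg\|_A^2\le C$ for boxes $A\subset D$. There are finitely dependent fields $Z^{(L)}$, jointly stationary with $Z$, that satisfy Assumption~\ref{a:filter}, have $M(\psi)=0$, converge to $Z$ in $L^4$ at each site, and obey
\[
\lim_{L\to\infty}\ \sup_{D}\ \sup_{A\subset D}\Big[\E\{H(A)-H^{(L)}(A)\}^2+\E\|\tg-\tg^{(L)}\|_A^2\Big]=0 .
\]
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{t:var}}

By Lemma~\ref{l:cum}, the cumulant of $H_n$ of order $q\ge3$ is
\begin{equation}\label{e:cumH}
2^{q-1}(q-1)!\,n^{-q/2}\,\tr\,\sM_D^q+o(U_D^q).
\end{equation}
Since $|\tr\,\sM_D^q|\le\|\Gamma_D\|_\op^{q-2}\|\Gamma_D\|_\HS^2$, this is $o(\sigma_n^q)$. Asymptotic normality follows by the method of moments.

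It suffices to treat admissible blocks. Indeed, let $m_n$ be the largest power of two not exceeding $(n^{1/2}/U_D)^{1/d}$. By Lemma~\ref{l:scale}(iii), the sides $2^jm_n$ are admissible for each fixed integer $j$. Whenever $\wh U/U_D$ and its reciprocal are $O_P(1)$, rule \eqref{e:block} selects one of finitely many such sequences with probability arbitrarily close to one.

If $U_\infty=\infty$, Lemma~\ref{l:cum}(i) and Assumption~\ref{a:nondeg} give $v_A\sim\sigma_A^2\asymp U_A^2$. If $U_\infty<\infty$, then $\sigma_A^2$ and $v_A$ converge, and the first limit is positive. So is the second. Otherwise $\gamma_{12}\equiv0$ by Lemma~\ref{l:scale}(iv), so $\psi F=0$. As $\psi\ne0$ almost everywhere, this forces $a=0$, and then $v_A=\sigma_A^2$, a contradiction. In both cases $\sigma_B^2v_D/v_B\sim\sigma_n^2$, and by Lemma~\ref{l:est} each of the three factors is estimated with relative error $o_P(1)$. The cap in \eqref{e:sigmahat} is asymptotically inactive, because $v_D/v_B\le CU_D^2=o(n/b)$. \qed

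\subsubsection*{Proof of Theorem~\ref{t:boot}}

The polynomial $\wh c$ has at most $2^db$ frequencies. For large $n$, the Cauchy--Schwarz inequality and the discrete Parseval identity give $\max_j\wh c(\omega_j)^2\le2^d(b/n)\sum_j\wh c(\omega_j)^2$. Since $b\le n^{1/2}$, the Berry--Esseen inequality yields, for every data set,
\begin{equation}\label{e:BE}
\sup_x\big|P_*\big(Q_n^*\le x(\Var_*Q_n^*)^{1/2}\big)-\Phi(x)\big|\le Cn^{-1/4}.
\end{equation}
With Theorem~\ref{t:var}, this proves (a).

For (b), put $F_2=|\wh p_2|^2F$. Let $\mathcal D$ be the operator on $L^2(F_2)$ with kernel $\Delta_A(\xi-\zeta)$. Its nonzero eigenvalues are those of the covariance matrix of $X_2$ on $A$. Since $X_1$ is a finite filter of $X_2$, we have $\|\Gamma_A\|\le C\|\mathcal D\|$ in both norms. The isometry $X_2(s)\mapsto e^{\iota s\cdot\omega}$ identifies $\sM_A$ with $\frac12(\chi\mathcal D+\mathcal D\chi)$.

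Let $A^{(a)}$ be a face of $A$ normal to axis $a$. Since $\chi$ is Lipschitz,
\[
|\chi(\xi)-\chi(\zeta)|\,|\Delta_A(\xi-\zeta)|\le C\sum_a|\Delta_{A^{(a)}}(\xi-\zeta)| .
\]
The squared $L^2(F_2\times F_2)$ norm of the $a$th term is $\sum_{s,t\in A^{(a)}}\gamma_{22}(s-t)^2\le|A^{(a)}|U_A^2$. Hence $\|\sM_A-\chi\mathcal D\|_\HS=o(|A|^{1/2}U_A)$.

Let $O$ be the neighborhood in the statement, so that $|\chi|\ge c$ off $O$. From $\mathcal D=1_O\mathcal D1_O+1_O\mathcal D1_{O^c}+1_{O^c}\mathcal D$ we get $\|\mathcal D\|\le\|1_O\mathcal D1_O\|+C\|\chi\mathcal D\|$ in both norms. The first operator corresponds to a square-summable covariance. As in Lemma~\ref{l:scale}(ii), its Hilbert--Schmidt norm is $O(|A|^{1/2})$ and its operator norm is $o(|A|^{1/2})$. For large boxes we conclude that
\begin{equation}\label{e:converse}
U_A^2\le C(1+v_A),\qquad \|\Gamma_A\|_\op\le C\|\sM_A\|_\op+o(|A|^{1/2}U_A),
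\end{equation}
where we used $v_A=2\|\sM_A\|_\HS^2/|A|$. If $U_\infty=\infty$, the first bound and Lemma~\ref{l:cum}(i) give Assumption~\ref{a:nondeg}. If $U_\infty<\infty$, it holds because $\sigma_A^2$ converges and $\liminf\sigma_n>0$.

Thus (ii) implies (i) and (iii). By \eqref{e:cumH}, which does not use \eqref{e:L}, every moment of $H_n/\sigma_n$ is bounded. Under (i) its fourth cumulant therefore tends to zero, so $\|\sM_D\|_\op^4\le\tr\,\sM_D^4=o(n^2U_D^4)$. Then \eqref{e:converse} gives (ii). Under (iii), \eqref{e:BE} provides constants $s_n\ge0$ such that the Kolmogorov distance between $H_n$ and $\mathcal N(0,s_n^2)$ tends to zero. The sequence $H_n/\sigma_n$ is tight and all its limit laws have variance one. Hence $s_n/\sigma_n\to1$, which is (i). \qed

\subsubsection*{Proof of Theorem~\ref{t:iso}}

(a) By Lemma~\ref{l:iso}, Theorem~\ref{t:var} and Lemma~\ref{l:est} apply to $G$. We use two continuity properties. The statistic $\wh\sigma_\sub$ is a seminorm of the vector of block statistics, bounded by their root mean square. Also, replacing $\tg$ by an array $x$ changes $\wh v_A$, for $A=B$ or $D$, by at most $C\|\tg-x\|_A(\|\tg\|_A+\|x\|_A)$.

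The field $Z$ is ergodic, so the denominator in \eqref{e:block} has a positive limit. Lemmas~\ref{l:est} and~\ref{l:transfer}, together with $\wh U\ge1$, then show that $\wh U/U_D$ and its reciprocal are $O_P(1)$. As before, we may assume that the blocks are admissible.

Suppose $U_\infty=\infty$. Lemma~\ref{l:transfer}(i) gives $\sigma_n^2\sim\beta^2v_D^G$ and transfers asymptotic normality from $H_n^G$ to $H_n$. It also gives
\[
\frac{\wh\sigma^2_\sub}{\beta^2v_B^G}\toP1,\qquad\frac{\wh v_B}{c_1^4v_B^G}\toP1,\qquad\frac{\wh v_D}{c_1^4v_D^G}\toP1 .
\]
The cap is again inactive, so $\wh\sigma_n^2/\sigma_n^2\toP1$.

Suppose $U_\infty<\infty$. Apply \eqref{e:cumH} and Lemmas~\ref{l:scale}--\ref{l:est} to $Z^{(L)}$. For some constants $s_L,w_L\ge0$, we obtain $H_n^{(L)}\toD\mathcal N(0,s_L^2)$, $\sigma_n^{(L)}\to s_L$ and $\wh\sigma^{(L)}_\sub\toP s_L$, while both $\wh v_B^{(L)}$ and $\wh v_D^{(L)}$ tend to $w_L$ in probability. Let $L\to\infty$ and use Lemma~\ref{l:transfer}(ii). Then $s_L$ has a limit $s$, and
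\[
\sigma_n\to s,\qquad H_n\toD\mathcal N(0,s^2),\qquad\wh\sigma_\sub\toP s,\qquad\wh v_D-\wh v_B\toP0 .
\]
Here $s>0$ because $\sigma_n^2\ge\beta^2v_D^G$. The spectral measure of $Z$ dominates $c_1^2$ times that of $G$, which gives no mass to the lines on which $\psi$ vanishes. Hence $\gamma_{12}(k_0)\ne0$ for some $k_0$, and Lemma~\ref{l:scale}(iv) gives $\liminf w_L\ge\gamma_{12}(k_0)^2>0$. So $\wh v_D/\wh v_B\toP1$ and $\wh\sigma_n\toP s$. In both cases, \eqref{e:BE} completes the proof of (a).

(b) Fix a cube $B_0$ whose side $m_0$ is a power of two. Averaging over its translates, and using Jensen's inequality and the ergodic theorem, we get
\[
\sup_\omega\Big|\frac1n\sum_{s\in D}X_i(s)e^{-\iota s\cdot\omega}\Big|^2\le\frac2{|B_0|}\sum_{k\in B_0-B_0}|\gamma_{ii}(k)|+o_P(1).
\]
As $m_0$ is arbitrary, the left side is $o_P(1)$. By Parseval's identity $\wh U^2=o_P(n)$, so $m\toP\infty$. When $m\ge m_0$, each block is a disjoint union of translates of $B_0$. By Jensen's inequality, $\wh\sigma_\sub^2/b$ is then at most $1+o(1)$ times the average of $H(B_0')^2/|B_0|$ over the translates $B_0'\subset D$. This average has mean $\sigma_{B_0}^2/|B_0|$, which tends to zero as $m_0\to\infty$ by the mean ergodic theorem. The cap in \eqref{e:sigmahat} now gives $\wh\sigma_n^2=o_P(n)$, while $\wh M_n\toP M(\psi)\ne0$. The claim follows from \eqref{e:BE}. \qed

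\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{l:weight}}

The kernel is bounded and symmetric. Let $d=1$ and identify even functions with functions on $[0,1]$. The operator maps $(1-y)y^j$ to
\[
\frac2{1-x}\int_0^{1-x}(1-x-y)y^j\,dy=\frac{2(1-x)^{j+1}}{(j+1)(j+2)} .
\]
It is therefore triangular on the complete system $\{(1-x)x^j\}$. Being self-adjoint, it is diagonal in the orthonormalized system, with eigenvalues $2(-1)^j/\{(j+1)(j+2)\}=1,-\frac13,\frac16,\dots$. For general $d$ the eigenvalues are products of these numbers, and so lie in $[-\frac13,1]$. Hence $I+\mathcal K$ is invertible. The map $x\mapsto\sk(x,\cdot)$ extends continuously from the closed cube into $L^2$, so $\lambda=1-\mathcal K\lambda$ is continuous. \qed

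\subsection{Proof of Lemma~\ref{l:scale}}

Either norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. If $A'$ has twice the sides of $A$, it follows that $\|\Gamma_{A'}\|\le2^d\|\Gamma_A\|$ in both norms. Since $\|\Gamma_A\|_\HS^2=|A|\sum_k\tau_A(k)e(k)$ and $\tau_{A'}\ge2^{-d}$ on $A-A$,
\[
\|\Gamma_A\|_\HS^2\le|A|U_A^2\le\|\Gamma_{A'}\|_\HS^2\le4^d\|\Gamma_A\|_\HS^2 .
\]
This proves (i). For (ii), $\|\Gamma_A\|_\op\le C\sum_{k\in A-A}e(k)^{1/2}$, which is $o(|A|^{1/2})$ when $e$ is summable. For (iii), $nU_D^2\le C\|\Gamma_D\|_\op\tr\,\Gamma_D=o(n^{3/2}U_D)$. For (iv), the two sums add up to $v_A$, and the second is nonnegative because $\gamma_{11}\gamma_{22}$ is a covariance function. \qed

\subsection{Proof of Lemma~\ref{l:cum}}

There is a nonnegative $\bar a\in\ell^2$ with $|x_{i,s}(u)|\le\bar a(s-u)$ for $u\in\Z^d$. Cumulants of order at least three involve only these indices. The function $\bar a_2(k)=\sum_u\bar a(u)\bar a(u+k)$ is bounded and tends to zero at infinity. By multilinearity, for any $i,j,i',j'$,
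\begin{multline}\label{e:k4}
\sum_l|\cum(X_i(l+k),X_j(l),X_{i'}(k),X_{j'}(0))|\\
\le\kappa(k)\equiv\sum_{t_1,t_2,t_3}|\cum(\varepsilon(0),\varepsilon(t_1),\varepsilon(t_2),\varepsilon(t_3))|\,\bar a_2(k+t_1)\,\bar a_2(k-t_2+t_3).
\end{multline}
The function $\kappa$ is bounded and tends to zero at infinity. Taking $k=0$ gives (i) by dominated convergence.

For (ii), put $W=|A|^{1/2}U_A$ and let $\sM$ be any of the $\sM_{A_i}$. We use three bounds.
\begin{itemize}
\item $\|\sM\|_\HS\le CW$.
\item A row indexed by $u\in\Z^d$ has norm at most $C\|\Gamma_A\|_\op^{1/2}\|\bar a\|_2\le CW^{1/2}$.
\item Each diagonal $\{\sM(u,u+t)\}_{u\in\Z^d}$ is bounded by $\|\bar a\|_2^2$ and has $\ell^1$ norm at most $|A|\|\bar a\|_2^2$. Its $\ell^2$ norm is thus at most $C|A|^{1/2}\le CW$.
\end{itemize}

The joint cumulant of the $q$ quadratic forms is a sum over indecomposable partitions of their $2q$ indices, with no singletons \citep[Theorem 2.3.2]{brillinger}. Partitions into pairs give the Gaussian value. We show that every other partition contributes $o(W^q)$. View it as a connected multigraph whose vertices are the classes and whose $q$ edges are the matrices. A pair carries one index in $\mathcal U$. A larger class carries one index in $\Z^d$ and a set of offsets, which are weighted by a summable cumulant. It suffices to bound the sum uniformly for fixed offsets. By connectedness, every vertex meets at least two distinct edges.

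Suppose some vertex meets at least three distinct edges, so that its index $u$ lies in $\Z^d$. Sum over the other vertices one at a time, using $\sum\prod_i|f_i|\le\prod_i\|f_i\|_2$ for two or more factors. Each edge not meeting our vertex is replaced by its norm. Each remaining edge becomes a function of $u$ with $\ell^2$ norm at most $CW$ and supremum at most $CW^{1/2}$. Bounding one of them by its supremum gives $CW^{q-1/2}$.

Otherwise every vertex meets exactly two distinct edges. A class with at least three elements must then contain a loop, and the graph is a path with a loop at each end. Its value is an inner product of two diagonals through $q-2$ matrices, which is at most $C|A|\,\|\Gamma_A\|_\op^{q-2}$. If $U_\infty=\infty$, this is $o(W^q)$ because $|A|=o(W^2)$. If $U_\infty<\infty$, it is $o(W^q)$ by Lemma~\ref{l:scale}(ii). \qed

\subsection{Proof of Lemma~\ref{l:est}}

\emph{Step 1: the Gaussian part on blocks.} The fourth-moment formula, the Cauchy--Schwarz inequality and \eqref{e:k4} give
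\begin{equation}\label{e:varg}
\tau_D(k)\,\Var\,\tg_{ij}(k)\le CU_D^2/n .
\end{equation}
Since $\tau_A\le\tau_D$ for $A\subset D$, we get $\E\|\tg-\gamma\|_A^2\le C|A|U_D^2/n$. This proves the claims about $\|\tg\|_A$ and $\wh v_B$.

\medskip\emph{Step 2: the subsampling variance.} For blocks $B',B''$, let $\Gamma_{B'B''}=\Xi_{B'}\Xi_{B''}^\top$. The number of blocks is of order $n$. Hence the average of $\|\Gamma_{B'B''}\|_\HS^2=\sum_{s\in B',t\in B''}e(s-t)$ over all pairs is at most $Cb^2U_D^2/n=o(b)$. With \eqref{e:k4}, this shows that the average of $|\Cov(H(B'),H(B''))|$ is $o(1)$. In particular, the mean of the $H(B')$ is $o_P(1)$. Next,
\[
\Cov(H(B')^2,H(B'')^2)=2\,\Cov(H(B'),H(B''))^2+\cum(H(B'),H(B'),H(B''),H(B'')).
\]
The first term has average $o(U_B^2)$. The Gaussian value of the second is $b^{-2}$ times a sum of traces, each containing $\Gamma_{B'B''}$ or its transpose at least twice. It is therefore at most $Cb^{-2}\|\Gamma_B\|_\op^2\|\Gamma_{B'B''}\|_\HS^2$, which has average $o(U_B^2)$. The remainder is $o(U_B^4)$ by Lemma~\ref{l:cum}. So the mean of the $H(B')^2$ is $\sigma_B^2+o_P(U_B^2)$.

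\medskip\emph{Step 3: the mean of $\wh v_D$.} The number of pairs $(s,t)$ with $s-t=l$ and $s,t,s+k,t+k\in D$ is
\[
\prod_a(n_a-|k_a|-|l_a|)_+=n\,\sk(k/\bn,l/\bn)\,\tau_D(k)\tau_D(l).
\]
For such a pair, $\Var\,\tg_{12}(k)$ contributes $\gamma_{11}(l)\gamma_{22}(l)$ and $\Cov(\tg_{11}(k),\tg_{22}(k))$ contributes $\gamma_{12}(l)^2$. These add up to $r(l)$. Each also contributes $\gamma_{12}(l+k)\gamma_{12}(l-k)$ and a fourth cumulant. Thus
\begin{multline*}
\tau_D(k)\,\E\wh r(k)=\tau_D(k)r(k)\\
+\frac1n\sum_l\sk(k/\bn,l/\bn)\,\tau_D(l)\{r(l)+2\gamma_{12}(l+k)\gamma_{12}(l-k)\}+O\Big(\frac{\kappa(k)}n\Big).
\end{multline*}
Multiply by $\lambda(k/\bn)$ and sum over $k$. The last term gives $o(1)$. The coefficient of $\tau_D(l)r(l)$ is
\[
\lambda(l/\bn)+\frac1n\sum_k\sk(k/\bn,l/\bn)\lambda(k/\bn)=1+o(1)
\]
by \eqref{e:weight}. This holds uniformly in $l$, because $\lambda$ is continuous and each factor of $\sk$ is bounded and monotone in $|k_a|$. These terms give $v_D+o(U_D^2)$.

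In the remaining term put $u=l+k$ and $u'=l-k$. It becomes
\[
\frac1n\sum_{u,u'\in D-D,\ u\equiv u'\ (\mathrm{mod}\ 2)}\Theta(u/\bn,u'/\bn)\,\gamma_{12}(u)\gamma_{12}(u'),
\]
where $\Theta$ is a fixed bounded continuous function on $(-1,1)^{2d}$. By the Cauchy--Schwarz inequality, such a sum is at most $C(n^{-2}\sum|\Theta|^2)^{1/2}U_D^2$. Cutting off near the boundary and using the Stone--Weierstrass theorem, we may therefore replace $\Theta$ by a finite combination of functions $\tau(x)\tau(x')e^{\iota(\theta\cdot x+\theta'\cdot x')}$, at the cost of an arbitrarily small multiple of $U_D^2$. The parity constraint is an average of $2^d$ characters. Each resulting sum factorizes and is at most
\[
\frac1n\sup_\omega\Big|\sum_u\tau_D(u)\gamma_{12}(u)e^{\iota u\cdot\omega}\Big|^2\le\frac{\|\Gamma_D\|_\op^2}n=o(U_D^2).
\]
Hence $\E\wh v_D=v_D+o(U_D^2)$.

\medskip\emph{Step 4: concentration.} Let $J_i(\omega)=\sum_{s\in D}X_i(s)e^{-\iota s\cdot\omega}$. For any $\theta$, put
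\[
T=n^2\sum_ke^{\iota k\cdot\theta}\tau_D(k)^2\,\tg_{ij}(k)\tg_{i'j'}(k)=\int(J_i\overline{J_j})(\omega-\theta)\,\overline{(J_{i'}\overline{J_{j'}})(\omega)}\,d\omega .
\]
We claim that $\Var\,T=o(n^4U_D^4)$, uniformly in $\theta$. The function $V=\E|J_1|^2+\E|J_2|^2$ satisfies $\|V\|_\infty\le2n\|\Gamma_D\|_\op$ and $\|V\|_2\le CnU_D$.

First let the field be Gaussian. The derivative of $T$ in a variable $X_i(s)$ is a sum of Fourier coefficients of products of three $J$'s, up to factors of modulus one. The Gaussian Poincar\'e inequality, followed by Bessel's and H\"older's inequalities, gives
\[
\Var\,T\le\|\Gamma_D\|_\op\,\E|\nabla T|^2\le C\|\Gamma_D\|_\op\int V^3\le Cn^3\|\Gamma_D\|_\op^2U_D^2=o(n^4U_D^4).
\]
In general, expand $\E T$ and $\E|T|^2$ in cumulants of the $J$'s. Pairings give the Gaussian values. The coefficient of $\varepsilon(u)$, $u\in\Z^d$, in any $J$ is at most $\mu_n=\sup_u\sum_{s\in D}\bar a(s-u)$, and $\mu_n=o(n^{1/2})$ because $\bar a\in\ell^2$. So a joint cumulant of three or more $J$'s is at most $C\mu_n$ times the product of the $L^2$ norms of all but one of them. By H\"older's inequality, the other partitions change $\Var\,T$ by at most $C\mu_n\|V\|_2^{7/2}=o(n^4U_D^4)$. This proves the claim.

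Given $\epsilon>0$, choose a trigonometric polynomial $P$ within $\epsilon$ of $\lambda/\max(\tau,\epsilon)$ on $[-1,1]^d$. Then $|\lambda-\tau P|\le\epsilon+C1\{\tau<\epsilon\}$. By \eqref{e:varg},
\[
\tau_D(k)\,\E|\wh r(k)|\le C\{\tau_D(k)e(k)+U_D^2/n\}.
\]
So replacing $\lambda$ by $\tau P$ changes $\wh v_D$ in $L^1$ by at most $C\{\epsilon+\mathrm{vol}(\tau\le\epsilon)+o(1)\}U_D^2$, where the volume is taken within the cube. After the replacement, $\wh v_D$ is a fixed finite combination of terms $T/n^2$. Letting $\epsilon\to0$ gives $\wh v_D-\E\wh v_D=o_P(U_D^2)$.

Finally, the numerator in \eqref{e:block} is a sum of two terms $T/n^2$. Its mean is of exact order $U_D^2$, by \eqref{e:varg} and the block matrix bounds in the proof of Lemma~\ref{l:scale}. The denominator has a positive limit by \eqref{e:varg} and Lemma~\ref{l:scale}(iii). \qed

\subsection{Proof of Lemma~\ref{l:iso}}

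Let $N$ be the longest side of $A$. Partition the plane into squares $Q$ of side $2\pi/\lceil2\pi N\rceil$; this also partitions the torus. Let $T_A(\pi)$ be the covariance matrix on $A$ of a measure $\pi$ on the torus. Then
\begin{equation}\label{e:sieve}
\|T_A(\pi)\|_\HS^2\le CN^4\sum_Q\pi(Q)^2,\qquad\|T_A(\pi)\|_\op\le CN^2\max_Q\pi(Q).
\end{equation}
For the first bound, write the left side as $\iint|\Delta_A(\xi-\zeta)|^2\,d\pi\,d\pi$. The integrand is at most $CN^4(1+|j_1|)^{-2}(1+|j_2|)^{-2}$ on squares that are $j$ steps apart. The second bound is the large sieve inequality $\sum_Q\sup_Q|P|^2\le CN^2\int|P|^2$ for polynomials $P$ with frequencies in $A$. It follows from Sobolev's inequality on each square and Parseval's identity.

We have $|\wh p_i(\xi)|=2|\sin(z_i\cdot\xi/2)|\le C|\xi|$. Put $\nu'=|\xi|^2\nu$ and $\mathcal E=N^2\sum_Q\nu'(Q)^2$. A circle has length at most $C/N$ inside a square. Since $\nu$ is a mixture of uniform laws on circles of bounded radius, $\nu'(Q)\le C/N$, and so $\mathcal E\le CN$. Periodization superposes a bounded number of squares, and $\varrho^\circ$ contributes $O(N)$ to both norms of $\Gamma_A$. Thus \eqref{e:sieve} gives
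\[
U_A^2\le C(1+\mathcal E),\qquad\|\Gamma_A\|_\op\le CN .
\]
The second bound proves (ii) if $U_\infty=\infty$. Otherwise (ii) follows from Lemma~\ref{l:scale}(ii).

By Lemma~\ref{l:scale}(iv), and since $|\Delta_A(\xi)|\ge cN^2$ for $|\xi|\le2/N$,
\[
v_A^G\ge cN^2\iint_{|\xi-\zeta|\le2/N}|\wh p_1(\xi)|^2|\wh p_2(\zeta)|^2\,\nu(d\xi)\,\nu(d\zeta).
\]
We may average the integrand over simultaneous rotations of $\xi$ and $\zeta$. This average, divided by $|\xi|^2|\zeta|^2$, is a continuous function of the two radii and the two directions, including at radius zero. It is positive, because each normalized factor vanishes for only finitely many rotations. By compactness it is bounded below on the support of $\nu\times\nu$. Hence $v_A^G\ge c\,\mathcal E$. The spectral measure of $G$ gives no mass to the zeros of $\psi$, so $\gamma^G_{12}\not\equiv0$ and $v_A^G\ge c$ for large boxes. Thus $v_A^G\ge cU_A^2$, and the reverse bound is immediate. If $\nu$ is carried by one circle, it charges $O(N)$ squares, so $\mathcal E\ge cN$. This proves (i).

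For (iii) we use a discrete Gagliardo--Nirenberg inequality. If $y_t=x_{t+1}-x_t$, summation by parts gives
\[
\sum_{t=0}^Ty_t^4=x_{T+1}y_T^3-x_0y_0^3-\sum_{t=1}^Tx_t(y_t^3-y_{t-1}^3).
\]
Since $|y^3-y'^3|\le\frac32|y-y'|(y^2+y'^2)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{e:GN}
\sum_{t=0}^Ty_t^4\le2\|x\|_\infty(|y_0|^3+|y_T|^3)+9\|x\|_\infty^2\sum_{t=1}^T(y_t-y_{t-1})^2 .
\end{equation}
Split the range of summation in (iii) into maximal progressions with step $z_i$, and apply \eqref{e:GN} to $\varrho$ on each. The second differences are $-\gamma^G_{ii}$. So the last terms add up to at most $9U_A^2\sup_{\|k\|_\infty>K-C}\varrho(k)^2$, and this supremum tends to zero because $\nu(\{0\})=0$.

The ends of the progressions lie within a bounded distance of the boundary of $A-A$ or of $[-K,K]^2$. The Bessel function bound $|J_1(t)|\le Ct^{-1/2}$ shows that the contribution of $\nu$ to $\nabla_i\varrho(k)$ is $O(|k|^{-1/2})$. If the range is nonempty, then $N\ge K$. So the end terms add up to at most $CK^{-1/2}+C\sum_{\|k\|_\infty>K-C}|\varrho^\circ(k)|^3$, which tends to zero. \qed

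\subsection{Proof of Lemma~\ref{l:marks}}

Let $t=(t_{ab})$ list the covariances between coordinates of different vectors, and let $I+T$ be the joint covariance matrix. The density of the joint law with respect to the standard Gaussian law is
\[
\det(I+T)^{-1/2}\exp\big[\tfrac12x^\top\{I-(I+T)^{-1}\}x\big].
\]
For complex $t$ with $\max|t_{ab}|\le2\delta_*$ and $\delta_*$ small, this expression is holomorphic in $t$ and bounded in modulus by $C\exp(|x|^2/8)$. Hence $\Psi(t)=\E\prod_if_i(\xi_i)$ extends holomorphically to this polydisc, and $|\Psi|\le C\prod_i\|f_i\|_2$ by the Cauchy--Schwarz inequality. Its Taylor coefficients of degree $j$ are at most $C(2\delta_*)^{-j}\prod_i\|f_i\|_2$.

Changing the sign of a marked coordinate $a$ changes the sign of $\Psi$ and of every $t_{ab}$. So every monomial of $\Psi$ contains, for each of the four marks, a variable involving that mark. Choose a minimal set of its variables that covers the marks. This set has two, three or four members, and their product is at most $\delta_2^2$, $\delta_1^2\delta_2$ or $\delta_1^4$, respectively. For $\delta_0\le\delta_*$ the remaining factors are summed by a geometric series. This proves the first bound.

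The only monomials of degree two are $t_{ab}t_{cd}$, where $a,b,c,d$ are the four marks. Their coefficient is the expectation, at $t=0$, of $\prod_if_i$ times the product of the marked coordinates. It vanishes under the orthogonality condition. Every other monomial with a cover of size two has a further factor bounded by $\delta_0$. \qed

\subsection{Proof of Lemma~\ref{l:transfer}}

\emph{Symmetry.} Since $\varrho(k)\to0$, we have $|\varrho(k)|<1$ for $k\ne0$. The variable $\E[X_i(s)\mid G]$ is a function of the sum and the difference of two values of $G$. These are independent, and the function is odd in the difference $X_i^G(s)$. Its projection on $X_i^G(s)$ is $c_1X_i^G(s)$.

Since $\varrho(h)=\varrho(h')$, the variables $X_1^G(0)$, $X_2^G(0)$ and the pair
\[
\big(G(0)+G(h+h'),\ G(h)+G(h')\big)
\]
are mutually independent. Moreover
\[
\E[Y(0)\mid G]=\{\bar\phi(G(0))-\bar\phi(G(h+h'))\}\{\bar\phi(G(h))-\bar\phi(G(h'))\}
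\]
is odd in $X_1^G(0)$ and in $X_2^G(0)$. So $M(\psi)=0$, and the projection of $Y(0)$ on the second Wiener chaos of $G$ is a multiple of $Y^G(0)$. For polynomial $\bar\phi$, Gaussian integration by parts shows that the multiple is $\E\bar\phi'(G(0))\bar\phi'(G(h))=\beta$. The general case follows by approximation in $L^4$. Projecting $H(A)$ gives $\sigma_A^2\ge\beta^2v_A^G$.

\medskip\emph{Separated products.} We need the expectations of two kinds of product. The first has two factors of type $Y$, at sites $0$ and $l$; its displacement is $l$. The second has four factors of type $X_i$, at sites $k,0,l+k,l$; its displacements are $k$, $l$ and $l\pm k$. Call a product \emph{separated} if all its displacements have maximum norm greater than $K$.

For large $K$, the factors of a separated product involve disjoint sites, so we may integrate out the $\eta$'s. We then apply Lemma~\ref{l:marks} after orthonormalizing each local vector, with the normalized increments $X_i^G$ as the four marks. With maxima taken over the displacements $z$, we have $\delta_2^2\le C\max e(z)$ and $\delta_1^4\le C\max g(z)$, where
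\[
g(z)=\sum_i\sum_{\|u\|_\infty\le C}|\nabla_i\varrho(z+u)|^4 .
\]
Also $\delta_0\to0$ as $K\to\infty$. Products that are not separated are bounded by H\"older's inequality.

Products of the first kind control the variances of block sums. Those of the second kind control $\|\cdot\|_A$ as follows. Let $x(k)$ be the average over $\{s:s,s+k\in D\}$ of a stationary field $R_k(s)$. Since $\tau_A\le\tau_D$,
\begin{equation}\label{e:par}
\sum_k\tau_A(k)\,\E x(k)^2\le\frac1n\sum_{k\in A-A}\ \sum_{l\in D-D}|\E R_k(0)R_k(l)| .
\end{equation}
At most $CK^2n$ pairs $(k,l)$ in this sum are not separated.

\medskip\emph{Part (i).} Consider $Y-\beta Y^G$ and
\[
R_k(s)=(X_i-c_1X_i^G)(s+k)\,X_j(s)+c_1X_i^G(s+k)\,(X_j-c_1X_j^G)(s),
\]
whose average is $\tg_{ij}(k)-c_1^2\tg^G_{ij}(k)$. Every product that arises has a factor orthogonal to the product of its marks. Fix $\epsilon\in(0,1)$. For large $K$, the second bound of Lemma~\ref{l:marks} and the inequality $\delta_1^2\delta_2\le\epsilon\delta_2^2+\delta_1^4/\epsilon$ bound a separated product by
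\[
C\sum_z\{\epsilon\,e(z)+g(z)/\epsilon\}.
\]
By Lemmas~\ref{l:iso}(iii) and~\ref{l:scale}(i), we can take $K$ so large that, for every box $A$, the sum of $\epsilon e(z)+g(z)/\epsilon$ over $z\in A-A$ with $\|z\|_\infty>K$ is at most $C\epsilon U_A^2$. Hence
\[
\E\{H(A)-\beta H^G(A)\}^2\le CK^2+C\epsilon U_A^2 .
\]
In \eqref{e:par}, the displacement $k$ contributes at most $C\epsilon U_A^2$, and each of the other three contributes at most $C\epsilon|A|U_D^2/n$. So
\[
\E\|\tg-c_1^2\tg^G\|_A^2\le CK^2+C\epsilon\,(U_A^2+|A|U_D^2/n).
\]
Since $U_A\to\infty$ and $\epsilon$ is arbitrary, (i) follows.

\medskip\emph{Part (ii).} Now $e$ is summable, and so is $g$ by Lemma~\ref{l:iso}(iii). The first bound of Lemma~\ref{l:marks} and \eqref{e:par} give $\E\|\tg\|_A^2\le C$.

The function $w=|\wh p_1|^2+|\wh p_2|^2$ has finitely many zeros on the torus. The spectral measure of $G$ has no atoms, and its product with $w$ has square-summable Fourier coefficients. So it has a density $f$ with $wf\in L^2$. By truncation and Fej\'er summation, choose real trigonometric polynomials $q_L$, invariant under quarter turns, such that $\int q_L^2=1$ and $q_L\to\sqrt f$ in both $L^2(d\omega)$ and $L^4(w^2d\omega)$. On an enlarged probability space, obtain $G$ and $G^{(L)}$ from one Gaussian white noise with transfer functions $\sqrt f$ and $q_L$.

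Let $\phi_L$ be $\phi$ truncated at $\pm L$, let $\eta'(s)$ be independent random signs, and put
\[
Z^{(L)}(s)=\phi_L(G^{(L)}(s),\eta(s))+\eta'(s)/L .
\]
This field is bounded and finitely dependent, and its spectral density is a strictly positive trigonometric polynomial. Whitening it by a summable filter shows that it satisfies Assumption~\ref{a:filter}. The oddness properties above hold for it, so it has $M(\psi)=0$. The pair $(G^{(L)}(0),\eta(0))$ has a fixed law and converges in probability to $(G(0),\eta(0))$. Hence $Z^{(L)}(0)\to Z(0)$ in $L^4$.

The densities $q_L^2$ and $q_L\sqrt f$ converge to $f$ in $L^1$, and their products with $w$ converge in $L^2$. So the covariance of $G^{(L)}$ and its cross-covariance with $G$ converge uniformly to $\varrho$, and their second differences $\nabla_i\nabla_j$ converge in $\ell^2$. By \eqref{e:GN}, applied to the errors on whole lines, their first differences converge in $\ell^4$. The local covariance matrices of $G$ are nonsingular, since $G$ has a spectral density. The constants in the orthonormalization are therefore uniform for large $L$.

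Apply the first bound of Lemma~\ref{l:marks} to all separated products of factors built from $Z$ or $Z^{(L)}$. Uniformly in $A\subset D$, the expression in (ii) is at most
\[
CK^2\|Z(0)-Z^{(L)}(0)\|_4^2+C\sum_{\|z\|_\infty>K}\{e(z)+g(z)\}+o(1)
\]
as $L\to\infty$. Letting $L\to\infty$ and then $K\to\infty$ completes the proof. \qed

\end{document}
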